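# Softmax Normalisation Makes the Transformer Kernel Complete on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialised transformer converges to a Gaussian process as its width and number of heads grow. The covariance is an expectation over softmax weights, which is usually made explicit by replacing the softmax with a function of one score at a time. It has been unclear what this replacement loses and whether it can be avoided. We answer both questions. For one attention layer with a class token and randomised spectral encodings, we prove that the Gaussian process kernel and the neural tangent kernel are strictly positive definite on the isomorphism classes of all finite attributed graphs, at every temperature. They therefore exceed every level of the Weisfeiler–Leman hierarchy. With entrywise attention of any depth, the kernel cannot separate strongly regular graphs with equal parameters. We also prove that the softmax attention kernel is #P-hard to evaluate on unit-norm tokens. Under the randomised exponential time hypothesis, the dependence of Monte Carlo on the accuracy is optimal up to the value of its exponent.

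## 1 Introduction

Infinite-width limits turn questions about neural networks into questions about kernels. For graph learning, the first such question is which graphs the kernel can tell apart. The neural network Gaussian process (NNGP) kernel and the neural tangent kernel (NTK) of message-passing networks have explicit formulas (Du et al., 2019; Niu et al., 2023). They inherit the limitation of these networks to the Weisfeiler–Leman test, 1-WL (Xu et al., 2019; Morris et al., 2019). No fixed level of the WL hierarchy separates all graphs (Cai et al., 1992). A kernel that does is called *complete* (Gärtner et al., 2003), and the graph kernels in common use are not complete (Kriege et al., 2020).

Less is known about transformers. Networks with random node features or eigenvector encodings are universal for suitably chosen weights (R. Abboud et al., 2021; Kreuzer et al., 2021), and so are universal models averaged over node orderings (Murphy et al., 2019). These results do not describe a random network with high-dimensional encodings, whose limit sees the encodings only through their inner products. The known bounds for this kind of invariance point the other way: the sign- and basis-invariant architectures unified by Zhang et al. (2024) all lie strictly below 3-WL. *Which graphs does the kernel of an untrained softmax transformer distinguish?*

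The obstacle is the form of the kernel. Hron et al. (2020) express it as a Gaussian integral whose dimension grows with the number of tokens. They obtain explicit formulas after changing the scaling or removing the softmax, and later analyses use linear or ReLU attention as well (e.g., Fu et al., 2023). The same integral is routinely approximated in Bayesian classification (Lu et al., 2020; Mucsányi et al., 2025). *Does the softmax kernel have an efficiently computable formula?*

**Contributions and significance.**

*Completeness of the softmax kernel.* One attention layer, with no feed-forward block, gives strictly positive definite NNGP and tangent kernels on graphs of all sizes (Theorem 2). The closest earlier result is due to Boix-Adserà et al. (2024). They study a depth-one transformer with a class token on strings with fresh symbols, and prove that its kernel is nonsingular on disjoint templates for almost all hyperparameters. Their model has a feed-forward block, and positions fix the correspondence between the tokens of two strings. In our setting no correspondence is given, the encoding covariance is arbitrary, and no temperature is excluded. The main tool is an identifiability theorem for sums of correlated lognormal variables (Theorem 3).

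*Separation from entrywise attention.* If each attention weight is a function of its own score, the kernel depends only on a histogram of node pairs, at every depth (Proposition 5). This includes the unnormalised exponential, so the separation is due to the softmax denominator.

*Hardness of evaluation.* The attention kernel is #P-hard to evaluate, and a polynomial dependence on the inverse accuracy is necessary under the randomised exponential time hypothesis (Theorem 6). For the hard maximum, #P-hardness of Gaussian orthant probabilities follows from Brightwell and Winkler (1991). Our result holds for unit-norm tokens at a fixed temperature, and it also bounds the cost of approximation.

## 2 Preliminaries

**Notation.** The symbols $g$ and $\xi$ denote standard Gaussian vectors, $|\cdot|$ is the Euclidean norm, and $\langle\cdot,\cdot\rangle_F$ is the Frobenius product. A kernel is *strictly positive definite* if its matrix on any finite set of distinct points is positive definite. Such a kernel has an injective feature map.

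**Graph data.** An *input* is a pair $G=(X,R)$ on $n\ge1$ nodes. The rows $x_i\in\mathbb R^{d_{\rm in}}$ of $X$ are node features, and $R\in\mathbb R^{n\times n}$ is positive semidefinite. Two inputs are *isomorphic* if a bijection between their nodes preserves $X$ and $R$. Featureless graphs have $X=0$.

A graph with Laplacian $L$ is encoded by $R=\psi(L)$, for a fixed filter $\psi:[0,\infty)\to[0,\infty)$. If $\psi$ is injective, then $L=\psi^{-1}(R)$, so isomorphism of inputs is isomorphism of attributed graphs. Examples are $L$, its pseudoinverse, and the heat kernel $e^{-L}$.

**Randomised encodings.** Each *presentation* of $G$ to the network uses a fresh matrix $\Omega\in\mathbb R^{n\times D}$ with independent $\mathcal N(0,1/D)$ entries. Put $\bar x_0=(1,0)$ and $\bar x_i=(0,x_i)$ in $\mathbb R^{1+d_{\rm in}}$. The class token and the node tokens are

$$\tau_0=(\bar x_0,0),\qquad \tau_i=\big(\bar x_i,(R^{1/2}\Omega)_i\big),\quad 1\le i\le n.$$

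In law, the encoding is a random projection of the weighted Laplacian eigenvectors. See Kim et al. (2022) and Rigotti et al. (2026) for related random encodings in graph transformers.

**Attention layer.** The layer has $H$ heads of width $d$ and inverse temperature $\beta>0$. It is read out at the class token:

$$E^h_i=\frac{\beta}{\sqrt d}\,\tau_0^\top W^{Q,h}(W^{K,h})^\top\tau_i,\qquad S^h=\operatorname{softmax}(E^h_0,\dots,E^h_n),$$

$$f=\frac1{\sqrt{Hd}}\sum_{h=1}^H\sum_{i=0}^n S^h_i\,\tau_i^\top W^{V,h}w^{O,h}.\tag{1}$$

The matrices $W$ have $d$ columns, $w^{O,h}\in\mathbb R^d$, and all weights are independent standard Gaussians.

**Attention kernel.** Let $K$ be the Gram matrix of the tokens. In the limit of infinite width and infinitely many heads, a self-attention layer has output covariance (Hron et al., 2020, Theorem 3)

$$\Sigma_{ab}=\sum_{i,j}K_{ij}\,\mathbb E[S_{ai}S_{bj}],\qquad \mathbb E[E_{ai}E_{bj}]=\beta^2K_{ab}K_{ij}.\tag{2}$$

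Here $E$ is a centred Gaussian array and $S$ is its row-wise softmax. The tokens $a,i$ belong to one sequence, and $b,j$ belong to the same or another sequence.

## 3 Expressive Power of the Softmax Kernel

We first identify the graph kernel induced by (1). Let $(z_1,\dots,z_n)\sim\mathcal N(0,R)$ and $z_0=0$. For $g\in\mathbb R^{1+d_{\rm in}}$, define

$$S_i=\frac{e^{\beta(\langle g,\bar x_i\rangle+z_i)}}{\sum_{j=0}^n e^{\beta(\langle g,\bar x_j\rangle+z_j)}},\qquad \Phi_G(g)=\mathbb E_z\sum_{i=0}^nS_i\,\bar x_i,\tag{3}$$

and

$$\kappa(G,G')=\mathbb E_g\langle\Phi_G,\Phi_{G'}\rangle,\qquad \theta(G,G')=2\kappa(G,G')+2\,\mathbb E_g\langle\nabla\Phi_G,\nabla\Phi_{G'}\rangle_F.$$

Both kernels are invariant under isomorphism.

**Proposition 1 (Limit of the attention layer).** *Fix finitely many presentations and let $d,H,D\to\infty$.*

*(I) The outputs converge jointly in distribution. The limit at a presentation of $G$ is $F(G)$ plus centred Gaussian noise, where $F\sim\mathcal{GP}(0,\kappa)$. The noise is independent of $F$ and across presentations, and its variance $\nu(G)$ depends only on $G$.*

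*(II) For distinct presentations of $G$ and $G'$, the inner product of the weight gradients of $f$ converges in probability to $\theta(G,G')$.*

Thus $\kappa$ and $\theta$ govern what carries over to a new presentation of a graph. Our main result is that they lose no information.

**Theorem 2 (Completeness).** *For every $\beta>0$, the kernels $\kappa$ and $\theta$ are strictly positive definite on the isomorphism classes of inputs. In particular, for every injective filter $\psi$, they are strictly positive definite on the isomorphism classes of all finite attributed graphs.*

The proof rests on a property of the softmax denominator. A *configuration* $C$ is a finite set of Euclidean vectors $v$ with weights $a_v>0$. Two configurations are *congruent* if a bijection between them preserves weights and inner products. Put

$$Y_v=a_ve^{\langle\xi,v\rangle},\qquad Z_C=\sum_{v\in C}Y_v.$$

**Theorem 3 (Moments identify a lognormal sum).** *If $C_1,\dots,C_q$ are nonempty and pairwise noncongruent, then the sequences $(\mathbb E Z_{C_r}^k)_{k\ge0}$, $r=1,\dots,q$, are linearly independent.*

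Proposition 1 is proved in Appendix A, and Theorems 2 and 3 are proved in Appendix B.

**Corollary 4 (Every labelling can be fitted).** *Let $G_1,\dots,G_q$ be pairwise nonisomorphic, with arbitrary labels $y\in\mathbb R^q$. Run regression with the limit process of Proposition 1, using $m$ presentations of each input and observation variance $\sigma^2>0$. As $m\to\infty$, the posterior mean at a fresh presentation of $G_r$ tends to $y_r$.*

*Proof.* Let $\boldsymbol\kappa=(\kappa(G_r,G_{r'}))_{r,r'}$. The average of the $m$ observations of each input is sufficient, so the vector of posterior means is

$$\boldsymbol\kappa\big(\boldsymbol\kappa+m^{-1}\operatorname{diag}(\nu(G_r)+\sigma^2)\big)^{-1}y.$$

By Theorem 2, $\boldsymbol\kappa$ is invertible, so this tends to $y$. ∎

### 3.1 Comparison with entrywise attention

For featureless inputs, the limiting Gram matrix of the tokens is simple. It equals $1$ between class tokens, $R_{ab}$ between nodes of the same presentation, and $0$ otherwise. An *entrywise recursion* starts from this matrix and applies finitely many steps of the following kinds.

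- A map $K_{ab}\mapsto\Gamma(K_{ab},K_{aa},K_{bb})$ for a fixed function $\Gamma$. This covers feed-forward layers and layer normalisation.
- A linear combination of earlier kernels and $R$. This covers residual connections, and the layerwise insertion of positional encodings in the recursion of Ayday et al. (2026).
- The update (2) with $S_{ai}=\varphi(E_{ai})$. The function $\varphi$ may depend on the number of tokens, and the expectations must exist. This covers linear, ReLU, sigmoid and unnormalised exponential attention.

The *profile* of an input is the multiset of triples $(R_{ii},R_{jj},R_{ij})$ over all ordered pairs of nodes.

**Proposition 5 (Entrywise attention sees only the profile).** *In an entrywise recursion, replacing a featureless input by one with the same profile changes no kernel entry between class tokens.*

The proof is in Appendix C. For $R=L$, all regular graphs of a given size and degree have the same profile. A six-cycle is then indistinguishable from two triangles. For a strongly regular graph with adjacency matrix $A$, the matrix $\psi(L)$ is a combination of $I$, $A$ and $\mathbf 1\mathbf 1^\top$, with coefficients determined by $\psi$ and the parameters of the graph. Such graphs with equal parameters are therefore indistinguishable for every filter.

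> **Summary of expressive power.** Entrywise attention of any depth retains only a histogram of node pairs. One softmax layer retains the isomorphism class.

### 3.2 Remarks on the kernel

**Source of the separation.** The class token attends to itself with weight $1/(1+\eta Z)$. Here $Z$ is the sum of the exponentiated node scores, and $\eta>0$ varies between heads. The heads together therefore reveal all moments of $Z$. A high moment is dominated by products that repeat one node many times, which singles out that node. Its lower-order terms describe the remaining nodes relative to the chosen one. Repeating this step eventually singles out every node.

**One number suffices.** The first coordinate of $\Phi_G$ is real analytic, because the softmax in (3) is bounded and holomorphic wherever $\max_i|\beta\langle\operatorname{Im}g,\bar x_i\rangle|<\pi/4$. Appendix B shows that these coordinates differ for nonisomorphic inputs. There are countably many featureless graphs. Hence, for an injective filter and almost every $g$, the single number $\mathbb E_zS_0$ separates all of them.

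## 4 Complexity of Evaluating the Attention Kernel

We now turn to the general kernel (2). For unit-norm tokens, $K$ is a correlation matrix. With $z\sim\mathcal N(0,K)$ and $s=\operatorname{softmax}(\beta z)$, every diagonal entry of $\Sigma$ equals $\mathbb E[s^\top Ks]$. We treat this quantity together with the Gaussian softmax integral $\mathbb E[s_1]$.

We use the *randomised exponential time hypothesis* (rETH) in its clause form: for some $c>0$, no bounded-error algorithm decides 3-SAT with $m$ clauses in time $O(2^{cm})$. This is equivalent to the usual form by the sparsification lemma (Impagliazzo et al., 2001).

**Theorem 6 (Hardness at a fixed temperature).** *Fix $\beta>0$ with $\beta^2$ rational, and let $T(K)$ be either $\mathbb E[s^\top Ks]$ or $\mathbb E[s_1]$. Consider the problem of approximating $T(K)$ within $\varepsilon$, given a rational correlation matrix $K$ of bit length $|K|$.*

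*(I) If $\varepsilon$ is given in binary, the problem is #P-hard under polynomial-time Turing reductions.*

*(II) Under rETH, there is $\delta>0$, independent of $\beta$, such that no bounded-error algorithm solves it in time $|K|^{O(1)}\varepsilon^{-\delta}$.*

The proof is in Appendix D. Unless every #P function is computable in polynomial time, part (I) excludes any formula that can be evaluated to $b$ bits in time polynomial in $|K|$ and $b$. Both integrands lie in $[0,1]$, so Monte Carlo needs only $O(\varepsilon^{-2})$ samples. By part (II), an algorithm that is polynomial in $|K|$ can at best reduce the exponent $2$ to another positive constant.

## 5 Discussion

Replacing the softmax by an entrywise function changes the prior substantially. It reduces a complete graph kernel to a function of a pair histogram. Limitations proved for linear or ReLU attention kernels therefore need a separate argument before they are applied to softmax attention. By Theorem 6, an efficient exact formula for the general softmax kernel is unlikely to supply that argument.

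**Broader perspective.** Theorem 2 is qualitative. It gives no lower bound on the distance between two graphs in feature space, so it bounds neither the number of heads nor the number of presentations needed in practice. It does not give an efficient isomorphism test. The proof also uses the class token, and we do not know whether the result survives without one. Theorem 6 is a worst-case statement about (2), and it leaves the best exponent between $\delta$ and $2$ open.

## A Proof of Proposition 1

This is the infinite-head limit of Hron et al. (2020) with random inputs. For one layer it has a short direct proof. We drop the head index, and primes refer to a second presentation.

As $D\to\infty$, the Gram matrix $K$ of all tokens converges in probability. The limit is $\langle\bar x_i,\bar x'_j\rangle$ between distinct presentations. Within a presentation it is $\langle\bar x_i,\bar x_j\rangle+R_{ij}$, where $R$ is extended by zero to the class token.

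Let $q=(W^Q)^\top\tau_0$. The vector $\zeta=W^Kq/|q|$ is standard Gaussian and independent of $q$, and

$$E_i=\beta\,\frac{|q|}{\sqrt d}\,\langle\zeta,\tau_i\rangle.$$

Since $|q|/\sqrt d\to1$, the conditional law of the scores given the tokens converges to the law in (3). In that limit, all presentations share $g$ and have independent vectors $z$.

**Part (I).** Put $\mu=\sum_iS_i\tau_i$. Conditionally on everything except the matrices $W^V$, the outputs are centred Gaussian. Their covariance is the average over heads of $d^{-1}|w^O|^2\langle\mu,\mu'\rangle$.

Given the tokens, these terms are independent and identically distributed, with second moment at most $3\max_{i,j}K_{ij}^2$. Their mean converges because the softmax is bounded and continuous. By Chebyshev's inequality, the covariance converges in probability.

Between distinct presentations the limit is $\kappa(G,G')$, since $z$ and $z'$ are independent. On the diagonal it is $\kappa(G,G)+\nu(G)$, where

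$$\nu(G)=\mathbb E\Big|\sum_iS_i\bar x_i-\Phi_G(g)\Big|^2+\mathbb E\sum_{i,j\ge1}R_{ij}S_iS_j\ge0.$$

Taking expectations of the conditional characteristic functions proves (I).

**Part (II).** Put $B=\sum_iS_i\tau_i\tau_i^\top-\mu\mu^\top$ and $v=W^Vw^O/\sqrt d$. Differentiate (1) with respect to $W^V$, $w^O$, $W^K$ and $W^Q$. The gradient inner product is the average over heads of

$$\frac{|w^O|^2}{d}\mu^\top\mu'+\mu^\top\frac{W^V(W^V)^\top}{d}\mu'+\beta^2\frac{|q|^2}{d}v^\top BB'v+\beta^2v^\top B\frac{W^K(W^K)^\top}{d}B'v.$$

Given the tokens, $\tau_i^\top WW^\top\tau'_j/d-K_{ij}\to0$ in every $L^p$ with $p<\infty$, uniformly for bounded $K$. Likewise $|q|^2/d$ and $|w^O|^2/d$ tend to $1$. The variables $\tau_i^\top v$ have bounded moments, $\mathbb E[vv^\top]=I$, and $v$ is independent of the scores.

The display therefore has bounded variance, and its mean differs by $o(1)$ from $2\,\mathbb E[\mu^\top\mu'+\beta^2\operatorname{tr}(BB')]$. This expression uses inner products only between the two presentations, so in the limit each $\tau_i$ may be replaced by $\bar x_i$. After this replacement, $\mathbb E_z\mu=\Phi_G$ and $\beta\,\mathbb E_zB=\nabla\Phi_G$. Independence of $z$ and $z'$ and Chebyshev's inequality give (II). ∎

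## B Proofs of Theorems 2 and 3

**Proof technique.** The right tail of a lognormal sum is governed by its summands of largest variance (Asmussen and Rojas-Nandayapa, 2008). Identifying components in order of asymptotic dominance is also classical (Anderson and Ghurye, 1977). The leading term is not enough here, because many summands may have the same variance and we need all of their correlations. We expand the moments to every exponential order. This turns a linear relation among moments into one in which a summand has its own real exponent, and the step can be iterated.

We allow empty configurations, with $Z_\emptyset=0$ and $0^0=1$. For real $s_j$,

$$\mathbb E\prod_jY_{v_j}^{s_j}=\Big(\prod_ja_{v_j}^{s_j}\Big)\exp\Big(\tfrac12\Big|\sum_js_jv_j\Big|^2\Big).\tag{4}$$

### B.1 Isolating one summand

**Lemma 7.** *Let $(C_\iota)$ be a finite family of configurations, not all empty. Suppose that $\sum_\iota c_\iota\,\mathbb EZ_{C_\iota}^k=0$ for all integers $k\ge0$. Let $\rho$ be the largest squared norm of a vector in the family, and call $v$ maximal if $|v|^2=\rho$. Then, for every real $s$ and every integer $\ell\ge0$,*

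$$Q_\ell(s):=\sum_\iota c_\iota\sum_{\substack{v\in C_\iota\\ v\text{ maximal}}}\mathbb E\big[Y_v^s\,Z_{C_\iota\setminus\{v\}}^\ell\big]=0.$$

*Proof.* Expand $Z_{C_\iota\setminus\{v\}}^\ell$ over tuples $(w_1,\dots,w_\ell)$, and put $w=\sum_j(w_j-v)$. For maximal $v$ and real $k$,

$$\Big|(k-\ell)v+\sum_jw_j\Big|^2=k^2\rho+2k\langle v,w\rangle+|w|^2.$$

By (4), there is therefore a finite sum with real rates $\omega$ such that

$$e^{-k^2\rho/2}\,Q_\ell(k-\ell)=\sum_\omega b_{\ell,\omega}\,e^{\omega k}\qquad\text{for all }k\in\mathbb R.\tag{5}$$

It suffices to show that every $b_{\ell,\omega}$ is zero.

Two vectors $v,v'$ of one configuration satisfy $\langle v,v'\rangle\le\rho$. Equality forces $|v-v'|^2\le0$, so it holds only if $v=v'$ is maximal. By finiteness, there is $\gamma>0$ such that $\langle v,v'\rangle\le\rho-\gamma$ in all other cases. Let $a_*$ be the largest total weight of a configuration.

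Fix an integer $m\ge0$, take an integer $k>2m$, and expand $\mathbb EZ_{C_\iota}^k$ over tuples $(w_1,\dots,w_k)$. First consider the tuples in which some maximal vector occurs at least $k-m$ times. This vector is unique because $k>2m$. After summing over $\iota$ with coefficients $c_\iota$, these tuples contribute

$$\sum_{\ell=0}^m\binom k\ell Q_\ell(k-\ell).$$

In any other tuple, each index $i$ has at least $m+1$ indices $j$ with $\langle w_i,w_j\rangle\le\rho-\gamma$. Indeed, if $w_i$ is maximal, then at least $m+1$ entries differ from it. If it is not maximal, all $k$ indices qualify. Hence

$$\Big|\sum_iw_i\Big|^2\le k^2\rho-\gamma k(m+1).$$

By (4), these tuples contribute $O(e^{k^2\rho/2+\omega_mk})$ in total, where $\omega_m=\log a_*-\gamma(m+1)/2$. The hypothesis and (5) now give, as $k\to\infty$ through the integers,

$$\sum_\omega\Big(\sum_{\ell=0}^mb_{\ell,\omega}\binom k\ell\Big)e^{\omega k}=O(e^{\omega_mk}).$$

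The largest rate with a nonzero polynomial coefficient dominates the left side. So the polynomial in parentheses is zero for each $\omega>\omega_m$. The polynomials $\binom k\ell$ are linearly independent, and thus $b_{\ell,\omega}=0$ whenever $\ell\le m$ and $\omega>\omega_m$. The coefficients $b_{\ell,\omega}$ do not depend on $m$, and $\omega_m\to-\infty$. Hence they all vanish. ∎

### B.2 Proof of Theorem 3

Suppose that $\sum_Cc_C\,\mathbb EZ_C^k=0$ for all $k\ge0$. Here the sum is over a nonempty subfamily of $C_1,\dots,C_q$, and all $c_C\ne0$.

We construct nonempty sets $\mathcal T_r$ of pairs $(C,\mathbf v)$, where $\mathbf v=(v_1,\dots,v_r)$ is a tuple of distinct vectors of $C$, such that

$$\sum_{(C,\mathbf v)\in\mathcal T_r}c_C\,\mathbb E\big[Y_{v_1}^{s_1}\cdots Y_{v_r}^{s_r}\,Z_{C\setminus\mathbf v}^k\big]=0\qquad\text{for all }s\in\mathbb R^r,\ k\ge0.\tag{6}$$

For $r=0$, this is the assumed relation.

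Suppose that (6) holds and that some remainder $C\setminus\mathbf v$ is nonempty. Let $\rho$ be the largest squared norm in all the remainders. Define $\mathcal T_{r+1}$ to consist of all pairs $(C,(\mathbf v,v))$ with $(C,\mathbf v)\in\mathcal T_r$, $v\in C\setminus\mathbf v$ and $|v|^2=\rho$. This set is nonempty and does not depend on $s$.

Fix $s\in\mathbb R^r$. For a pair $(C,\mathbf v)$, put $y=\sum_js_jv_j$. The Gaussian shift formula gives, for every nonnegative measurable $\Psi$,

$$\mathbb E\Big[\prod_jY_{v_j}^{s_j}\;\Psi(\xi)\Big]=\mathbb E\Big[\prod_jY_{v_j}^{s_j}\Big]\;\mathbb E\,\Psi(\xi+y).\tag{7}$$

Replacing $\xi$ by $\xi+y$ multiplies each weight $a_w$ by $e^{\langle y,w\rangle}$ and leaves the vectors unchanged. Thus (6) is the hypothesis of Lemma 7 for the reweighted remainders, with coefficients $c_C\,\mathbb E\prod_jY_{v_j}^{s_j}$. Apply the lemma and use (7) in reverse. The result is (6) for $\mathcal T_{r+1}$.

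The configurations are finite, so we reach an $r$ at which every remainder is empty. Each tuple then lists its whole configuration. Taking $k=0$ in (6) and using (4),

$$\sum_{(C,\mathbf v)\in\mathcal T_r}c_C\,e^{P_{C,\mathbf v}(s)}=0,\qquad P_{C,\mathbf v}(s)=\sum_js_j\log a_{v_j}+\tfrac12\sum_{i,j}s_is_j\langle v_i,v_j\rangle.$$

Exponentials of distinct real polynomials without constant term are linearly independent. To see this, restrict them to a line through the origin on which the polynomials remain distinct. Each difference then tends to $\pm\infty$ along the line, so one term dominates any nontrivial combination.

If $P_{C,\mathbf v}=P_{C',\mathbf v'}$, then $v_j\mapsto v'_j$ is a congruence, and so $C=C'$. The total coefficient of each exponential that occurs is therefore a positive integer multiple of a single $c_C\ne0$. This is a contradiction. ∎

### B.3 Proof of Theorem 2

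Let $G_1,\dots,G_q$ be pairwise nonisomorphic. Suppose that

$$\sum_{r,r'}c_rc_{r'}\,\kappa(G_r,G_{r'})=\mathbb E_g\Big|\sum_rc_r\Phi_{G_r}(g)\Big|^2=0.$$

By continuity, $\sum_rc_r\Phi_{G_r}(g)=0$ for every $g$. Write $g=(g_0,\tilde g)$ with $g_0\in\mathbb R$.

For an input $(X,R)$, let $p_i$ be the rows of $R^{1/2}$, so that we may take $z_i=\langle\xi,p_i\rangle$. Form the configuration of the distinct vectors among the $\beta p_i$, with weights

$$a_v=\sum_{i:\ \beta p_i=v}e^{\beta\langle\tilde g,x_i\rangle}.$$

Different multisets of feature vectors give different analytic functions of $\tilde g$, because exponentials with distinct frequencies are linearly independent. Only finitely many multisets $\{x_i:\beta p_i=v\}$ occur among our inputs. We can therefore fix $\tilde g$ so that different multisets have different weights.

For this $\tilde g$, the resulting configurations $C_1,\dots,C_q$ are pairwise noncongruent. A congruence would match vectors that carry equal multisets of features. It would then lift to a bijection of nodes preserving both $X$ and $R$.

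With $\eta=e^{-\beta g_0}$, the first coordinate of $\Phi_{G_r}(g)$ is $\mathbb E_zS_0=\mathbb E(1+\eta Z_{C_r})^{-1}$. Hence

$$\sum_rc_r\,\mathbb E(1+\eta Z_{C_r})^{-1}=0\qquad\text{for all }\eta>0.$$

Differentiate $k$ times and let $\eta\downarrow0$. Dominated convergence justifies both steps, since every $Z_{C_r}$ has all moments. We obtain $\sum_rc_r\,\mathbb EZ_{C_r}^k=0$ for all $k\ge0$, and Theorem 3 gives $c=0$.

So $\kappa$ is strictly positive definite. Since $\theta-2\kappa$ is positive semidefinite, the same holds for $\theta$. ∎

## C Proof of Proposition 5

Extend $R$ by zero to the class token. Define the *type* of a token $a$ as $(\mathbf 1_{a=0},R_{aa})$. The type of a pair $(a,b)$ in one presentation consists of the two token types and $R_{ab}$. The profile determines $n$, the multiset of token types and the multiset of pair types.

We prove two statements by induction over the steps.

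1. Within a presentation, $K_{ab}$ depends only on the type of $(a,b)$ and the profile.
2. Between distinct presentations, $K_{ab}$ depends only on the types of $a$ and $b$ and the two profiles.

Both hold initially. They imply that $K_{aa}$ depends only on the type of $a$ and the profile, so the first two kinds of step preserve them.

In an attention step, the summand is $K_{ij}\,\mathbb E[\varphi(E_{ai})\varphi(E_{bj})]$. The law of $(E_{ai},E_{bj})$ is determined by $K_{aa}K_{ii}$, $K_{bb}K_{jj}$ and $K_{ab}K_{ij}$. The summand therefore depends on $(i,j)$ only through the pair type in case 1, and only through the two token types in case 2. The number of summands of each type is determined by the profiles. This completes the induction, and taking $a,b$ to be class tokens proves the claim. ∎

## D Proof of Theorem 6

**Proof technique.** We use polynomial interpolation, in the manner of Valiant (1979), to count tuples of vectors with sum zero. The important point is that our derivative bounds do not depend on the dimension or the number of tokens. This keeps the required accuracy polynomial in the number of tuples. The reduction from satisfiability to vector sums follows the standard approach of splitting an instance into groups and encoding consistency by cancellation (Pătraşcu and Williams, 2010; A. Abboud et al., 2014). Constants may depend on $\beta$.

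### D.1 Counting zero sums with the kernel

**Lemma 8.** *Let $k\ge2$. Let $v_1,\dots,v_n$ be vectors with entries in $\{0,\pm1\}$, each with exactly $k-1$ nonzero entries. The number of tuples $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$ with $v_{i_1}+\dots+v_{i_k}=0$ can be computed in polynomial time from $\operatorname{poly}(k)$ evaluations of $T$. Each evaluation has an accuracy $\varepsilon$ with $1/\varepsilon\le2^{\operatorname{poly}(k)}n^{2k+1}$.*

*Proof.* Put $J=k^3$ and $u_i=v_i/\sqrt{k-1}$. Let $u_0$ be a unit vector in a new orthogonal direction.

*Queries.* For $\lambda=l/(4J)$ with $l\in\{1,\dots,2J\}$, form a list of $N=4Jn$ unit vectors. It starts with $(4J-l)n$ copies of $u_0$, followed by $l$ copies of each of $u_1,\dots,u_n$. Let $K_\lambda$ be its Gram matrix. For rational $t\in(0,1]$,

$$K_{\lambda,t}=(1-t)\mathbf 1\mathbf 1^\top+tK_\lambda$$

is a rational correlation matrix. The softmax ignores a common shift of the scores. For this matrix, $s$ therefore has the law of the softmax of $\langle y,u\rangle$ over the list, with $y=\beta\sqrt t\,\xi$.

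Define $\chi(y)=\frac1n\sum_{i=1}^ne^{\langle y,u_i-u_0\rangle}$ and

$$\Lambda(y)=\log\Big(\frac1N\sum_{u\text{ in the list}}e^{\langle y,u\rangle}\Big)=\langle y,u_0\rangle+\log\big(1+\lambda(\chi(y)-1)\big).$$

Write $\Delta$ for the Laplace operator in $y$. All the vectors have unit norm and $u_0$ is orthogonal to $u_1,\dots,u_n$, so

$$\Delta\Lambda=1-s^\top K_\lambda s,\qquad \frac{\partial_{u_0}\Lambda}{1-\lambda}=Ns_1=\frac1{1+\lambda(\chi-1)}.$$

Let $\Psi$ be the first of these functions if $T=\mathbb E[s^\top Ks]$, and the second if $T=\mathbb E[s_1]$. Set $F_\lambda(t)=\mathbb E\,\Psi(\beta\sqrt t\,\xi)$ for $t\ge0$. In the two cases, respectively,

$$F_\lambda(t)=\frac{1-T(K_{\lambda,t})}{t}\qquad\text{and}\qquad F_\lambda(t)=N\,T(K_{\lambda,t}).\tag{8}$$

*Derivative bounds.* The derivatives of $\Lambda$ are the cumulants of a vector $U$ drawn from the list with probabilities $s$:

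$$\partial_{a_1}\cdots\partial_{a_p}\Lambda=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\;\mathbb E\prod_{i=1}^pU^{\pi(i)}_{a_i}.$$

Here $\pi$ ranges over the partitions of $\{1,\dots,p\}$, the block containing $i$ is $\pi(i)$, and each block has its own independent copy of $U$.

Contracting the indices in pairs, or against $u_0$, turns the product into a product of inner products of unit vectors. Every such contraction is therefore at most $\sum_\pi|\pi|!\le p^p$ in absolute value. As $\lambda\le1/2$, we get $|\Delta^j\Psi|\le2(2j+2)^{2j+2}$. All derivatives of $\Psi$ are bounded, so the heat equation gives, for $t\ge0$,

$$F_\lambda^{(j)}(t)=(\beta^2/2)^j\,\mathbb E\,\Delta^j\Psi(\beta\sqrt t\,\xi),\qquad |F_\lambda^{(j)}(t)|\le2(\beta^2/2)^j(2j+2)^{2j+2}.\tag{9}$$

*The derivatives at zero determine the count.* For $j\ge1$, let $c_{j,r}=\Delta^j[(\chi-1)^r](0)$. This does not depend on $\lambda$. It vanishes for $r=0$, and also for $r>2j$ because $\chi(0)=1$. Expanding the logarithm and the reciprocal near $y=0$ gives

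$$\Delta^j\Lambda(0)=\sum_{r=1}^{2j}\frac{(-1)^{r-1}}r\,c_{j,r}\lambda^r,\qquad \Delta^j\Big[\frac1{1+\lambda(\chi-1)}\Big](0)=\sum_{r=1}^{2j}(-1)^rc_{j,r}\lambda^r.$$

By (9), the first expression is a fixed nonzero multiple of $F_\lambda^{(j-1)}(0)$ in the first case. The second is such a multiple of $F_\lambda^{(j)}(0)$ in the second case. Interpolation at the $2J$ nonzero values of $\lambda$ thus recovers all $c_{j,r}$ with $j\le J$.

Let $i_1,\dots,i_k$ be independent and uniform, and put $V=|v_{i_1}+\dots+v_{i_k}|^2$. This is an integer in $[0,J]$. Since $\Delta e^{\langle y,w\rangle}=|w|^2e^{\langle y,w\rangle}$,

$$\mathbb E\Big(k^2+\frac V{k-1}\Big)^j=\Delta^j[\chi^k](0)=\sum_{r=1}^{2j}\binom krc_{j,r}.$$

Moreover, $\mathbf 1_{V=0}=\prod_{i=1}^J(1-V/i)$ is a polynomial of degree $J$ in $k^2+V/(k-1)$. Combining these linear relations yields

$$\Pr(V=0)=\alpha_0+\sum_\lambda\sum_{j=0}^J\alpha_{\lambda,j}\,F_\lambda^{(j)}(0).\tag{10}$$

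The coefficients $\alpha$ are rational and depend only on $k$, $\beta$ and the choice of $T$. They are obtained by rational linear algebra in time $\operatorname{poly}(k)$, so they have magnitude at most $2^{\operatorname{poly}(k)}$.

*Accuracy.* Take an integer $M\ge2J+1$. Evaluate $T(K_{\lambda,t})$ at $t=i/M$ for $i=1,\dots,2J+1$, with accuracy

$$\varepsilon=M^{-(2J+2)}/N.$$

By (8), this gives $F_\lambda(i/M)$ within $M^{-(2J+1)}$. By (9) and Taylor's theorem,

$$\Big|F_\lambda(i/M)-\sum_{j=0}^{2J}\frac{F_\lambda^{(j)}(0)}{j!\,M^j}\,i^j\Big|\le2^{\operatorname{poly}(k)}M^{-(2J+1)}.$$

The inverse of the Vandermonde matrix $(i^j)$ has entries of magnitude at most $2^{\operatorname{poly}(k)}$. Applying it gives $F_\lambda^{(j)}(0)$ within $2^{\operatorname{poly}(k)}M^{-(J+1)}$ for every $j\le J$. By (10), we obtain $\Pr(V=0)$ within $B_kM^{-(J+1)}$, for an integer $1\le B_k\le2^{\operatorname{poly}(k)}$ that is computable in time $\operatorname{poly}(k)$.

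Choose the least $M\ge2J+1$ with $M^{J+1}>2B_kn^k$. Rounding then recovers the integer $n^k\Pr(V=0)$. This choice satisfies $M\le(2J+1)(2B_kn^k)^{1/(J+1)}$, so

$$1/\varepsilon\le4Jn\,(2J+1)^{2J+2}\,(2B_kn^k)^2\le2^{\operatorname{poly}(k)}n^{2k+1}.$$

All queries have polynomial bit length. Their answers can be rounded to polynomially many bits, at the cost of requesting accuracy $\varepsilon/2$. The whole computation therefore takes polynomial time. ∎

### D.2 Reduction from satisfiability

Take a 3-CNF formula with $m\ge k\ge2$ clauses in which every variable occurs. Split the clauses into $k$ nonempty groups of size at most $\lceil m/k\rceil$. Let $I_j$ be the set of variables in group $j$.

Introduce a coordinate for each unordered pair of groups $\{j,l\}$ and each assignment to $I_j\cap I_l$. An empty intersection has one assignment. For each group $j$ and each assignment $\sigma$ to $I_j$ that satisfies the group, define a vector as follows. For every $l\ne j$, it has entry $\operatorname{sign}(l-j)$ at the coordinate $(\{j,l\},\sigma|_{I_j\cap I_l})$. All other entries are zero.

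This gives a list of $n\le k\,8^{\lceil m/k\rceil}$ vectors, each with $k-1$ nonzero entries. If the list is empty, the formula is unsatisfiable.

Suppose that $k$ vectors from the list sum to zero. Adding the coordinates that belong to $\{j,l\}$ shows that groups $j$ and $l$ supply equally many vectors. Hence each group supplies exactly one. Such a choice has sum zero exactly when the assignments agree on every intersection. The number of ordered tuples with sum zero is therefore $k!$ times the number of satisfying assignments.

**Part (I).** Take $k=m$. Then $n\le8m$ and $\log(1/\varepsilon)\le\operatorname{poly}(m)$. Lemma 8 gives a polynomial-time Turing reduction from #3-SAT, which is #P-complete (Valiant, 1979).

**Part (II).** Let $c$ be the constant in rETH and put $\delta=c/18$. Suppose that a bounded-error algorithm runs in time $O(|K|^C\varepsilon^{-\delta})$.

For fixed $k$, we have $n=O_k(2^{3m/k})$ and $1/\varepsilon=O_k(2^{9m})$. Lemma 8 makes $O_k(1)$ queries. Repeating each query $O_k(1)$ times and taking the median makes all answers accurate with probability at least $2/3$. We can then decide satisfiability in time

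$$O_k\big(2^{C'm/k+9\delta m}\big),$$

where $C'$ depends on $C$ but not on $k$. For a fixed $k\ge\max(2,2C'/c)$, this is $O(2^{cm})$, which contradicts rETH. ∎
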